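# What Denoising Is Worth: White-Noise Equivalence for Reliable Selection of CATE Predictions at Low Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Reliable selection seeks candidates whose conditional average treatment effect (CATE) predictions are accurate, with control of the false discovery rate (FDR), using only noisy pseudo-outcomes. We determine what knowledge of the noise is worth for this task, for every class of errors that are uniformly small relative to the noise. Assume known propensities, a known covariate law and suitable moment bounds. Given only an upper bound on the noise variance, the problem under worst-case noise is equivalent to observing the error function in Gaussian white noise. For unskewed noise with a given kurtosis bound, knowing the variance adds one independent channel, which carries the squared error. Equivalence means that any selection rule or test in one model can be reproduced in the other with $1+\varepsilon$ times the sample size, losing at most $\varepsilon$ in FDR and yield at every error function. No smoothness or dimension condition is needed. In large samples, the first equivalence also holds without small errors on every Hölder ball of positive smoothness. The main tool is a signed version of Blackwell's comparison of experiments: for selection and testing, unbiased signed proxies of smaller variance can replace weakly informative observations. The results are information-theoretic and do not give efficient algorithms.

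## 1 Introduction

A predictor of treatment effects is seldom used on everyone. A hospital or a platform acts on part of a candidate pool, and it needs the predictions to be accurate on that part. Lu, Chi and Zhang (2026) formalize this as *reliable selection*: choose candidates whose CATE error is below a tolerance, while controlling the FDR. The errors are never observed, so they work with doubly robust residuals. They propose subtracting an estimated variance from the squared residuals, and they argue that this denoising is needed when noise dominates the error.

This raises a more basic question: *how much can any procedure achieve, and how much of that is owed to knowledge of the noise?*

The answer depends on what is assumed about the error function, and such problems are usually solved one function class at a time. Le Cam's theory offers a common answer by reducing regression to Gaussian white noise. However, the classical reduction needs smoothness above half the dimension (Brown and Low, 1996; Reiß, 2008) and fails at that boundary (Brown and Zhang, 1998). The error of a black box on many covariates cannot be expected to be that smooth.

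We show that this obstruction disappears for selection and testing, once an arbitrarily small fraction of extra data is allowed. The idea is to treat a denoised residual as an unbiased *signed estimate of a probability law*. Substituting such estimates into a selection rule preserves its expected output, but may produce negative probabilities. We prove that the rule can be modified so that these are negligible, however large the function class.

Our contributions are the following.

(i) We prove that unbiased signed proxies with smaller variance and controlled fourth moments can replace independent, weakly informative observations (Theorem 4.3).

(ii) For small errors, a known covariate law and suitable moment bounds, we show that selection with $k$ known noise moments is equivalent to selection from $k$ white-noise channels. This identifies the optimal power for every class of such errors (Theorem 4.4 and Corollary 4.5). For $k=1$, the small-error condition can be dropped in large samples on any totally bounded class (Theorem 4.6).

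(iii) For standardized errors at most $\delta$ and an unknown covariate law, we show that $k$ known moments, with the same moment bounds, can replace the assumption of Gaussian noise when $n\delta^{2k+2}$ is small. They cannot when it is large (Theorem 4.7 and Proposition 4.8). Thus a variance bound suffices for errors below order $n^{-1/4}$, and variance subtraction suffices below order $n^{-1/6}$.

## 2 Preliminaries and Problem Formulation

We observe i.i.d. reference units $(X_i,T_i,Y_i)$, with Euclidean covariates $X\sim P_X$, binary treatment $T$ and outcome $Y=Y(T)$. The CATE is $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. The predictor $\hat\tau$, outcome models $\hat\mu_0,\hat\mu_1$ and variance model $\hat V>0$ are fitted on other data and treated as fixed.

**Assumption 2.1 (Known design).** We have $T\perp(Y(0),Y(1))\mid X$, and $e(x)=\mathbb P(T=1\mid X=x)\in(0,1)$ is known.

Define the pseudo-outcome, the standardized residual and the standardized error by

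$$
\phi=\hat\mu_1-\hat\mu_0+\frac{T(Y-\hat\mu_1)}{e}-\frac{(1-T)(Y-\hat\mu_0)}{1-e},\qquad
W=\frac{\phi-\hat\tau}{\sqrt{\hat V}},\qquad
\theta=\frac{\tau-\hat\tau}{\sqrt{\hat V}}.
$$

Then $\mathbb E[W\mid X]=\theta(X)$, whatever the outcome models. We call $\xi=W-\theta(X)$ the noise.

**Reliable selection.** We condition on the candidates $x_1,\dots,x_m$, so they need not come from $P_X$. For a tolerance $c>0$, the unreliable set is $\mathcal H_0=\{j:|\hat\tau(x_j)-\tau(x_j)|\ge c\}$, with complement $\mathcal H_1$. A *rule* is a randomized map from data to a set $\mathcal S\subseteq[m]$.

**Definition 2.2 (FDR, yield and power).** For $H\subseteq[m]$, let

$$
\mathrm{FDR}_H(\mathcal S)=\mathbb E\frac{|\mathcal S\cap H|}{|\mathcal S|\vee1},\qquad
\mathrm{Yield}_H(\mathcal S)=\mathbb E\frac{|\mathcal S\setminus H|}{m}.
$$

The FDR is $\mathrm{FDR}_{\mathcal H_0}$, and the power is $m\,\mathrm{Yield}_{\mathcal H_0}/(|\mathcal H_1|\vee1)$.

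**Definition 2.3 (Matching).** A random set $\mathcal S'$ *$\varepsilon$-matches* $\mathcal S$ if, for every $H\subseteq[m]$,

$$
\mathrm{FDR}_H(\mathcal S')\le\mathrm{FDR}_H(\mathcal S)+\varepsilon,\qquad
\mathrm{Yield}_H(\mathcal S')\ge\mathrm{Yield}_H(\mathcal S)-\varepsilon .
$$

Matching errors add, matching is preserved under mixtures, and total variation distance at most $\varepsilon$ implies $\varepsilon$-matching. When $m=1$, a rule is an arbitrary hypothesis test, and matching says that the rejection probabilities differ by at most $\varepsilon$. Our matching results therefore cover all tests, with arbitrary composite hypotheses.

**The white-noise experiment.** For a signal $\nu\in L^2(P_X;\mathbb R^k)$ and real $n>0$, the experiment $\mathsf G_n$ reveals

$$
\mathbb Y(a)=\langle\nu,a\rangle+n^{-1/2}\,\mathbb W(a),\qquad a\in L^2(P_X;\mathbb R^k),
$$

where $\mathbb W$ is the centered Gaussian process with covariance $\langle a,a'\rangle$. Its $k$ coordinates are independent channels.

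## 3 Methodology: Signed Emulation

### 3.1 Why Thresholding a Denoised Proxy Is Not Enough

Lu et al. label a reference unit unreliable when $(\phi-\hat\tau)^2-\rho\hat V\ge c^2$, and apply conformal selection at level $\alpha$ to these labels. For a fixed black box, exact nuisance functions do not make the labels consistent.

To see this, let $\hat V\equiv1$, $\rho>0$ and $\theta\equiv t\in(c,\sqrt{c^2+\rho})$. Let $\xi$ be zero with probability $1-\alpha/2$, and $\pm\sqrt{2/\alpha}$ with equal probabilities otherwise. The variance model is exact and every candidate is unreliable. Yet each reference unit is labeled unreliable with probability at most $\alpha/2$. All conformal $p$-values are eventually below $\alpha$, everyone is selected, and the FDR tends to one. We therefore keep the proxies signed until the last step.

### 3.2 Stage 1: Moment Proxies

Fix a law $R$ on $k+1$ real points, with mean zero and variance one. Let $\psi=(\psi_1,\dots,\psi_k)$ be its orthonormal polynomials of degrees $1,\dots,k$, and let $B=\max_{\operatorname{supp}R}|\psi|\ge1$. Set

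$$
U=\psi(W),\qquad \nu(x)=\mathbb E[U\mid X=x].
$$

We say that *$k$ noise moments are known* if the first $k$ conditional moments of $\xi$ equal those of $R$. In that case $\nu=\mathsf m(\theta)$, where $\mathsf m(t)=\int\psi(t+w)R(dw)$. Three cases matter most.

- **No denoising.** Here $k=1$, $R$ is uniform on $\{\pm1\}$, $U=W$ and $\nu=\theta$.
- **Variance subtraction.** Here $k=2$ and $R$ is symmetric on $\{0,\pm\sqrt\kappa\}$, with kurtosis $\kappa>1$. Then
$$
U=\Big(W,\ \frac{W^2-1}{\sqrt{\kappa-1}}\Big),\qquad \mathsf m(\theta)=\Big(\theta,\ \frac{\theta^2}{\sqrt{\kappa-1}}\Big).
$$
If instead $\operatorname{Var}(\xi\mid X)=1+v(X)$, the second coordinate of $\nu$ is $(\theta^2+v)/\sqrt{\kappa-1}$.
- **Gaussian moments.** Here $R$ is the Gauss–Hermite law, the $\psi_j$ are normalized Hermite polynomials, and $\mathsf m_j(t)=t^j/\sqrt{j!}$.

For small $\nu$, the measure $(1+\nu\cdot\psi)R$ is a probability law. The signed measure $(1+U\cdot\psi)R$ is an unbiased estimate of it.

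### 3.3 Stage 2: Stabilization, Substitution and Rounding

Suppose a rule was designed for independent observations $Z_i\sim p_i$, but we only have independent signed estimates $\hat p_i$ of their laws.

**Algorithm 1 (Signed emulation).**

1. Thin the selected set so that its size lies in a coarse grid.
2. Replace the rule by one with nearly the same guarantees that depends only weakly on each $Z_i$.
3. For each size $b$ and candidate $j$, integrate $\mathbb P(|\mathcal S|=b,\ j\in\mathcal S\mid Z=z)$ against $\hat p_1\otimes\cdots\otimes\hat p_L$.
4. Round the resulting array to valid inclusion probabilities, and sample a set from them.

Step 3 is exactly unbiased. The analysis shows that Step 2 is always possible and that it makes the rounding error small.

## 4 Theoretical Analysis

We first state the general comparison principle. We then derive the white-noise equivalence and the optimal power, and finally compare known moments with a known Gaussian law. Throughout, $\varepsilon\in(0,1)$, and no constant depends on $m$, $c$ or the candidates. Proofs are in Appendix B.

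**Assumption 4.1 (Small errors and proxy moments).** For constants $\delta>0$ and $K\ge B^4$, almost surely,

$$
|\nu(X)|\le\delta,\qquad \mathbb E[UU^\top\mid X]\preceq(1+K\delta)I_k,\qquad \mathbb E[|U|^4\mid X]\le K .
$$

For $k=1$, the last two conditions hold for a suitable $K$ whenever $\operatorname{Var}(\phi\mid X)\le\hat V$ and $\xi$ has bounded conditional fourth moment. For variance subtraction, they hold when the variance is exact and $\xi$ has conditional skewness zero, kurtosis at most $\kappa$ and bounded eighth moment. Within these constraints, the noise law may vary arbitrarily with $x$.

### 4.1 Unbiased Proxies Can Replace Observations

**Definition 4.2 (Signed proxy).** An *$(r,\Lambda)$-proxy* for a probability law $p$ is a random linear functional $\hat p$ on simple functions such that $\hat p(1)=1$ and, whenever $p(h)=0$,

$$
\mathbb E\,\hat p(h)=0,\qquad \mathbb E\,\hat p(h)^2\le r\,p(h^2),\qquad \mathbb E\,\hat p(h)^4\le\Lambda\,p(h^4).\tag{1}
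$$

An actual observation $Z\sim p$ gives the $(1,1)$-proxy $h\mapsto h(Z)$. A general proxy need not be positive.

**Theorem 4.3 (Signed emulation).** *For all $\varepsilon,r\in(0,1)$ there is $\eta_*>0$ with the following property. Let $Z_1,\dots,Z_L$ be independent, with values in standard Borel spaces and laws $p_i^\omega$ indexed by an arbitrary parameter $\omega$. Suppose that, for fixed laws $p_i^0$ and some $\Lambda\ge1$,*

$$
\Big|\frac{dp_i^\omega}{dp_i^0}-1\Big|\le\eta\quad\text{for all }i,\omega,\qquad \sqrt\Lambda\,\eta\le\eta_* .
$$

*Then for every rule $\mathcal S(Z)$ there is a rule $\mathcal S'(\hat p_1,\dots,\hat p_L)$ that $\varepsilon$-matches it, for every $\omega$ and all independent $(r,\Lambda)$-proxies $\hat p_i$ of $p_i^\omega$.*

Blackwell's criterion transfers a procedure between experiments through a positive kernel. Theorem 4.3 replaces positivity by a variance inequality. Only the individual observations must be weak: $L$ is unrestricted, so the full sample may be highly informative.

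### 4.2 White-Noise Equivalence and Optimal Power

For $|\nu|\le\delta\le1/B$, define the law $Q_\nu$ by

$$
X\sim P_X,\qquad W\mid X\sim(1+\nu(X)\cdot\psi)R,\qquad T\perp W\mid X .
$$

Appendix B.4 checks that it arises from potential outcomes and satisfies Assumption 4.1 with signal $\nu$. The next theorem shows that it is least favorable.

**Theorem 4.4 (White-noise equivalence).** *Let $P_X$ be known. There is $\delta_0=\delta_0(\varepsilon,R,K)>0$ such that the following hold for all $\delta\le\delta_0$, all $n$ and all $N\ge(1+\varepsilon)n$.*

*(a) For every rule in $\mathsf G_n$ there is a rule on $N$ reference units that $\varepsilon$-matches it, at every signal $\nu$ and under every law satisfying Assumption 4.1 with that signal.*

*(b) For every rule on $n$ reference units there is a rule in $\mathsf G_N$ that $\varepsilon$-matches its output under $Q_\nu$, at every signal with $|\nu|\le\delta$.*

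The constant $\delta_0$ does not shrink with $n$, and no function class appears in the statement. The signal $\nu$ need not equal $\mathsf m(\theta)$, so a slightly misspecified variance model is also covered.

Now let $\Theta$ be any class of errors with $|\mathsf m(\theta)|\le\delta$. Let $\Theta_1\subseteq\Theta$ be a set on which power is wanted, with $|\mathcal H_1|\ge\pi_1m$ for some $\pi_1>0$. The model consists of all laws that have $\theta\in\Theta$, have $k$ known noise moments and satisfy Assumption 4.1.

Let $\Pi_n(\alpha)$ be the supremum of worst-case power over $\Theta_1$ and the noise, among rules on $n$ units with FDR at most $\alpha$ throughout the model. Let $\Gamma_n(\alpha)$ be the same quantity in $\mathsf G_n$ with signal $\mathsf m(\theta)$.

**Corollary 4.5 (Optimal power among all rules).** *If $P_X$ is known and $\delta\le\delta_0$, then with $\varepsilon'=\varepsilon/\alpha+\varepsilon/\pi_1$,*

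$$
\Gamma_{n/(1+\varepsilon)}(\alpha)-\varepsilon'\ \le\ \Pi_n(\alpha)\ \le\ \Gamma_{(1+\varepsilon)n}(\alpha)+\varepsilon' .\tag{2}
$$

Without denoising, the analyst effectively observes $\theta$ in white noise. With variance subtraction, the analyst also observes $\theta^2/\sqrt{\kappa-1}$ in independent white noise, and nothing more. That channel is within total variation distance $\sqrt{n\delta^4/(\kappa-1)}$ of pure noise. Hence it has no first-order value for any class when $n\delta^4\to0$.

For $k=1$, a pilot estimate removes the small-error condition. Let $\mathcal Q(\theta)$ contain the laws with error $\theta$, $\mathbb E[\xi^2\mid X]\le1$ and $\mathbb E[\xi^4\mid X]\le K$.

**Theorem 4.6 (Errors of any size).** *Let $P_X$ be known, let $K\ge2$, and let $\Theta$ be a class of bounded functions that is totally bounded in supremum norm. There is $n_0=n_0(\varepsilon,K,\Theta,P_X)$ such that the following hold for $n\ge n_0$ and $N\ge(1+\varepsilon)n$, with white-noise signal $\theta$.*

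*(a) Every rule in $\mathsf G_n$ is $\varepsilon$-matched by one rule on $N$ units, at every $\theta\in\Theta$ and under every law in $\mathcal Q(\theta)$.*

*(b) For every rule on $n$ units there is a rule in $\mathsf G_N$ which, at every $\theta\in\Theta$, $\varepsilon$-matches a mixture of its outputs under laws in $\mathcal Q(\theta)$.*

*Consequently, (2) holds for these models when $n\ge2n_0$, uniformly over subclasses of $\Theta$ and over tolerances.*

This covers every Hölder ball on a cube, in any dimension and with any positive smoothness. The tolerance may shrink with $n$ at any rate.

### 4.3 The Value of Knowing the Noise Law

The next result does not need $P_X$. Take $R$ to be the Gauss–Hermite law.

**Theorem 4.7 (Moments replace Gaussianity).** *There is $\delta_1=\delta_1(\varepsilon,k,K)>0$ such that the following holds if $\delta\le\delta_1$, $n\delta^{2k+2}\le\delta_1$ and $N\ge(1+\varepsilon)n$. For every rule $\mathcal S$ on $n$ pairs $(X,W)$ there is a rule $\mathcal S'$ on $N$ pairs with this property. Under every law that has $k$ known noise moments and satisfies Assumption 4.1, $\mathcal S'$ $\varepsilon$-matches the output of $\mathcal S$ under $W\mid X\sim\mathcal N(\theta(X),1)$, with the same $P_X$ and $\theta$.*

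For $k=1$, any guarantee proved under Gaussian noise, for any class of errors of size $o(n^{-1/4})$, thus extends to unknown heteroskedastic noise with no larger variance and bounded fourth moment. The cost is a vanishing fraction of the sample and a vanishing loss in FDR and yield.

**Proposition 4.8 (The exponent is sharp).** *There is $C_k$ such that, if $\delta\le1/B$ and $n\delta^{2k+2}\ge C_k$, the conclusion of Theorem 4.7 fails with $\varepsilon=1/4$ and $m=1$, however large $N$ is.*

### 4.4 Extension: General Sampling Models

**Theorem 4.9 (Densities near a known law).** *There is $\delta_2(\varepsilon)>0$ with the following property. Let $P_0$ be a known law on a standard Borel space, and consider all densities $q$ relative to $P_0$ with $|q-1|\le\delta_2$. Compare i.i.d. sampling from $qP_0$ with white noise on $L^2(P_0)$ with signal $q-1$. Every rule in either experiment at size $n$ is $\varepsilon$-matched, simultaneously for all $q$, by a rule in the other at any size $N\ge(1+\varepsilon)n$.*

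For tests and selection, this is a local form of Nussbaum's (1996) equivalence with no smoothness condition.

## 5 A Worked Example

Let $\hat V\equiv1$, and divide the population into $M$ equally likely strata. Suppose the predictor is either exact or wrong by $\pm c$ on every stratum, with arbitrary signs. We want power when it is exact.

**Proposition 5.1.** *In the setting of Corollary 4.5, let $c\to0$, $M\to\infty$, $n^2c^4/(2M)\to a<\infty$ and $nc^4/(\kappa-1)\to b<\infty$. With $\Phi$ the standard normal distribution function,*

$$
\Pi_n(\alpha)\longrightarrow
\begin{cases}
\Phi\big(\Phi^{-1}(\alpha)+\sqrt a\big)&\text{without denoising},\\
\Phi\big(\Phi^{-1}(\alpha)+\sqrt{a+b}\big)&\text{with variance subtraction}.
\end{cases}
$$

The ratio of the second contribution to the first is $2M/((\kappa-1)n)$. Denoising therefore matters here only when the strata are at least comparable in number to the reference units.

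## 6 Discussion and Limitations

Matching is weaker than Le Cam equivalence, and it has to be. Give $M$ equal cells independent errors $\pm\delta$, with $n\delta^2$ large. From $n$ binary residuals one can list about $n/2$ cells whose signs average about $\delta$. In white noise of any fixed size, the posterior means of all signs tend to zero uniformly as $M\to\infty$, so such a list cannot reliably be produced. Matching ignores these vanishing fractions of the pool. For the same reason, (2) is informative only when reliable candidates are not too rare.

The stabilized rule comes from a minimax theorem, and the admissible values of $\delta$ in our proofs are extremely small. The white-noise results require a known covariate law. For $k\ge2$, Assumption 4.1 restricts higher moments as well, and we do not treat arbitrary unknown skewness. With estimated propensities, $\mathbb E[W\mid X]$ also contains the doubly robust bias, which would have to be included in the parameter.

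## Appendix A: Related Work

**Selection with unobserved errors.** Conformal selection and alignment use observed calibration labels (Jin and Candès, 2023; Gui et al., 2024). Lu et al. (2026), Liu et al. (2026) and Yu et al. (2026) develop procedures for proxies or noisy responses. Our problem and the idea of variance subtraction come from Lu et al. Nie and Wu (2023) show that optimal FDR control can require compound rules, which is one reason to optimize over all rules.

**Limits of inference for regression functions.** Barber (2020) and Lee and Barber (2021) give distribution-free lower bounds. Proposition 4.8 uses their type of fine random partition together with moment matching. The $n^{-1/4}$ scale appears in specification testing (Guerre and Lavergne, 2002), and Kania et al. (2025) derive tolerant testing rates in several models. These works treat particular classes, mostly up to constants or logarithms.

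**Comparison of experiments.** The framework is due to Blackwell (1953) and Le Cam; Torgersen (1991) treats comparison for restricted decision problems. The closest results are the equivalences of Brown and Low (1996), Nussbaum (1996), Brown et al. (2002), Grama and Nussbaum (2002), Reiß (2008), and Ray and Schmidt-Hieber (2018). They cover all bounded losses without extra data, but need smoothness above half the dimension. We cover tests and selection with slightly more data, and remove that requirement.

**Universality and proof techniques.** Our variance condition is related to the less-noisy order, which compares divergences (Makur and Polyanskiy, 2018). Noise universality is known for mutual information in spiked models (Krzakala et al., 2016) and for low-degree thresholds (Kunisky, 2024). Lou et al. (2024) use nearly positive signed kernels in reductions, whereas our proxies may be far from positive. Lemma B.2 adapts the invariance principle of Mossel et al. (2010), with an inequality of the kind in Giné et al. (2000) in place of hypercontractivity. The stability of posterior sampling is familiar from privacy (Wang et al., 2015). Combined with the minimax theorem, it lets us apply invariance to every rule.

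## Appendix B: Proofs for Sections 4 and 5

### B.1 Notation and a Fourth-Moment Bound

In B.1 and B.2, $p=\bigotimes_{i\le L}p_i$ is a law on a finite product space, $Z\sim p$, and the $\hat p_i$ are independent $(r,\Lambda)$-proxies with $r<1\le\Lambda$. Write $\hat f=(\bigotimes_i\hat p_i)(f)$ and $y_-=\max(-y,0)$.

Let $f=\sum_If_I$ be the Hoeffding decomposition, so that $f_I$ depends only on $z_I$ and is centered in each of these coordinates. Applying (1) one coordinate at a time gives

$$
\mathbb E\hat f=p(f),\qquad \mathbb E\hat f_I\hat f_J=0\ \ (I\ne J),\qquad \mathbb E\hat f_I^2\le r^{|I|}p(f_I^2).\tag{3}
$$

**Lemma B.1.** *For $g$ with values in a Euclidean space,*

$$
\mathbb E\|\hat g\|^4\le\sum_{J\subseteq[L]}(3\Lambda)^{|J|}\,\mathbb E\Big(\sum_{I\supseteq J}4^{|I\setminus J|}\,\mathbb E\big[\|g_I\|^2\mid Z_J\big]\Big)^2 .
$$

*Proof.* The bounds (1) extend to vector-valued $h$: apply them to its inner product with a standard Gaussian vector, and average. Also,

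$$
\|a+y\|^4\le\|a\|^4+4\|a\|^2\langle a,y\rangle+8\|a\|^2\|y\|^2+3\|y\|^4 .
$$

Hence, if $p_L(h)=0$,

$$
\mathbb E\|a+\hat p_L(h)\|^4\le\big(\|a\|^2+4p_L(\|h\|^2)\big)^2+3\Lambda\,p_L(\|h\|^4).\tag{4}
$$

We use induction on $L$, the case $L=0$ being trivial. Condition on the first $L-1$ proxies and apply (4).

The first term is $\|\hat g'\|^4$, where $g'$ has components $g'_I=(g_I,2g_{I\cup\{L\}})$ for $I\subseteq[L-1]$, and the second entry is viewed as an element of $L^2(p_L)$. The induction hypothesis bounds its expectation by the terms with $L\notin J$.

For the second term, fix $z_L$ and apply the hypothesis to the components $g_{I\cup\{L\}}(\cdot,z_L)$. Averaging over $z_L$ gives the terms with $L\in J$. ∎

### B.2 Signed Substitution Nearly Preserves Positivity

Let $\Delta_i$ denote a difference between two values of coordinate $i$. Call $f$ *$(\beta,d)$-flat* if every mixed difference $(\prod_{i\in J}\Delta_i)f$ is bounded in absolute value by $\beta^{|J|}$, for $1\le|J|\le d$.

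**Lemma B.2.** *If $0\le f\le1$ is $(\beta,d)$-flat and $3\Lambda\beta^2\le1$, then for every $t>0$,*

$$
\mathbb E\hat f_-\le t+2r^{d/2}+d\,6^d\,t^{-2}\sqrt\Lambda\,\beta .
$$

*Proof.* **Step 1: A positive comparison.** Let

$$
\check p_i(h)=\sqrt r\,h(Z_i)+(1-\sqrt r)\,p_i(h),
$$

with $Z$ independent of the given proxies. This is an $(r,\Lambda)$-proxy with equality in the variance bound. It is also a probability measure, so $\check f\ge0$. Put $g=\sum_{|I|\le d}f_I$. By (3),

$$
\mathbb E|\hat f-\hat g|\le r^{d/2},\qquad \mathbb E|\check f-\check g|\le r^{d/2}.\tag{5}
$$

**Step 2: The contribution of one coordinate.** Consider any hybrid system that uses either $\hat p_l$ or $\check p_l$ in each coordinate $l$. Let $G_i$ be its value on $\sum_{I\ni i,\,|I|\le d}f_I$, and let $\iota_i=\sum_{I\ni i,\,|I|\le d}p(f_I^2)$. Then $\mathbb EG_i^2\le\iota_i$ and $\sum_i\iota_i\le d$.

For $1\le|J|\le d$, set

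$$
A_J=\sum_{I\supseteq J,\ |I|\le d}\mathbb E[f_I^2\mid Z_J].
$$

The functions $f_I$ with $I\supseteq J$ are orthogonal given $Z_J$. Their sum is obtained by centering $f$ in each coordinate of $J$, so it is an average of mixed differences. Thus $A_J\le\beta^{2|J|}$.

Apply the fourth-moment bound in (1) to coordinate $i$, and Lemma B.1 to the others. Since $\sum_{J\ni i}\mathbb EA_J\le2^d\iota_i$,

$$
\mathbb EG_i^4\le16^d\sum_{J\ni i}(3\Lambda)^{|J|}\,\mathbb EA_J^2
\le16^d\sum_{J\ni i}(3\Lambda\beta^2)^{|J|}\,\mathbb EA_J
\le3\cdot32^d\Lambda\beta^2\iota_i .
$$

By Cauchy–Schwarz,

$$
\mathbb E|G_i|^3\le\sqrt3\,6^d\sqrt\Lambda\,\beta\,\iota_i.\tag{6}
$$

**Step 3: Replacement.** The function $\chi(y)=t\log(1+e^{-y/t})$ is convex and 1-Lipschitz. It satisfies $y_-\le\chi(y)\le y_-+t$ and $|\chi'''|\le t^{-2}$.

Replace $\check p_i$ by $\hat p_i$, one coordinate at a time. At step $i$, the value on $g$ changes from $F+\check G_i$ to $F+\hat G_i$, where $F$ depends only on the other coordinates. Given those coordinates, both increments are centered, and $\hat G_i$ has no larger variance than $\check G_i$.

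Expand $\chi$ around $F$. The first-order terms have mean zero, and the second-order terms contribute a nonpositive change because $\chi''\ge0$. Bounding the remainders by (6) and summing gives

$$
\mathbb E\chi(\hat g)\le\mathbb E\chi(\check g)+d\,6^dt^{-2}\sqrt\Lambda\,\beta .
$$

Combine this with (5) and $\chi(\check f)\le t$. ∎

### B.3 Proof of Theorem 4.3

Choose the following constants, which depend only on $\varepsilon$ and $r$:

- $\gamma\le\varepsilon/4$, with $1/\gamma$ an integer;
- an integer $D$ with $2/(\gamma\sqrt D)\le\varepsilon/4$;
- $\zeta=\varepsilon\gamma^3/36$, and an integer $d$ with $2r^{d/2}\le\zeta/3$.

Set $\beta=8dD\eta$. Take $\eta_*\le1/2$ so small that Lemma B.2 applies and, with $t=\zeta/3$, gives a bound of at most $\zeta$.

**Step 0: Finite alphabets.** By martingale convergence, the rule can be approximated in $L^1(\bigotimes p_i^0)$ by one that sees each $Z_i$ only through a finite partition. All joint densities are at most $2^L$, so we can make the output laws $\varepsilon/4$-close in total variation, uniformly in $\omega$. The hypotheses pass to the partitions, and null cells can be merged into others.

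The approximant can be taken from a fixed countable family, by using refining generating partitions and rational probabilities. If the rule depends measurably on a side variable, choose the first adequate member of this family. The entire construction is then measurable in that variable.

**Step 1: A grid of sizes.** Let $\mathcal G=\{\lceil l\gamma m\rceil:1\le l\le1/\gamma\}$, and let $\mathcal A$ be the family of sets with size in $\mathcal G\cup\{0\}$. Replace $\mathcal S$ by a uniformly random subset of the largest such size not exceeding $|\mathcal S|$. No $\mathrm{FDR}_H$ increases, and each yield falls by at most $\gamma$.

**Step 2: Every rule can be made flat.** Let $\mathcal C$ be the set of $\mathcal A$-valued rules for which $z\mapsto\mathbb P(\mathcal S\in E\mid Z=z)$ is $(\beta,d)$-flat for every $E\subseteq\mathcal A$. This is a compact convex subset of a finite-dimensional space. We claim that one of its members $\varepsilon/4$-matches the rule from Step 1, at every $\omega$.

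A *state* consists of a parameter $\omega$, a set $H$, and one of the two losses

$$
S\mapsto\frac{|S\cap H|}{|S|\vee1},\qquad S\mapsto-\frac{|S\setminus H|}{m}.
$$

We need a member of $\mathcal C$ whose risk exceeds that of the given rule by at most $\varepsilon/4$ in every state. By compactness, it suffices to treat finitely many states. By the minimax theorem, it then suffices to find, for each prior on them, a member of $\mathcal C$ within $\varepsilon/4$ of the Bayes risk over $\mathcal A$.

Draw $D$ independent states from the posterior, and select a set in $\mathcal A$ that minimizes their average loss, with fixed tie-breaking. Each loss has the form $\sum_{j\in S}(a_j/|S|-a'_j/m)$, where $a_j,a'_j\in\{0,1\}$ depend on the state. The empirical mean of each coefficient has expected error at most $1/(2\sqrt D)$. Nonempty sets in $\mathcal A$ have size at least $\gamma m$, so the expected supremum over $\mathcal A$ of the error in the loss is at most $1/(\gamma\sqrt D)$. The excess Bayes risk is therefore at most $2/(\gamma\sqrt D)\le\varepsilon/4$.

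It remains to check flatness. Let $\sigma$ be the $D$-tuple of draws, with parameters $\omega_1,\dots,\omega_D$ and product prior $\pi$. The probability of any output event has the form

$$
f(z)=\frac{\sum_\sigma h(\sigma)\pi(\sigma)e^{\ell_z(\sigma)}}{\sum_\sigma\pi(\sigma)e^{\ell_z(\sigma)}},\qquad
\ell_z(\sigma)=\sum_{i\le L}\sum_{l\le D}\log\frac{p_i^{\omega_l}(z_i)}{p_i^0(z_i)},
$$

with $0\le h\le1$. Changing $z_i$ adds to $\ell_z$ a function $v_i(\sigma)$ that does not depend on the other coordinates and satisfies $|v_i|\le4D\eta$.

A mixed difference of order $j$ is the integral over $[0,1]^j$ of the corresponding mixed derivative along $\ell_z+\sum_it_iv_i$. Differentiation in $t_i$ sends a tilted expectation $\mathbb E_tg$ to $\mathbb E_t(gv_i)-\mathbb E_tg\,\mathbb E_tv_i$. After $j$ derivatives there are at most $2^jj!$ products of expectations, each bounded by $(4D\eta)^j$. For $j\le d$, their sum is at most $\beta^j$. This proves the claim.

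**Step 3: Substitution.** For the flat rule and $b\in\mathcal G$, let

$$
w_b(z)=\mathbb P(|\mathcal S|=b\mid z),\qquad u_{bj}(z)=\mathbb P(|\mathcal S|=b,\ j\in\mathcal S\mid z).
$$

These satisfy

$$
\sum_ju_{bj}=b\,w_b,\qquad0\le u_{bj}\le w_b,\qquad\sum_bw_b\le1.\tag{7}
$$

Conversely, every array satisfying (7) comes from a random set, because the vertices of $\{y\in[0,1]^m:\sum_jy_j=b\}$ are indicators of sets of size $b$. The criteria of that random set are

$$
\mathrm{FDR}_H=\sum_b\frac1b\sum_{j\in H}u_{bj},\qquad \mathrm{Yield}_H=\frac1m\sum_b\sum_{j\notin H}u_{bj}.
$$

Both are linear in $u$, and $1/\gamma$-Lipschitz for the norm $\|u\|=m^{-1}\sum_{b,j}|u_{bj}|$.

Compute $\hat w$ and $\hat u$ from the proxies. This does not require $\omega$. By (3), they have the correct expectations, and by linearity they satisfy the equality in (7). Measure the violations of the inequalities by

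$$
\mathcal V_b=\frac1m\sum_j\big\{(\hat u_{bj})_-+(\hat w_b-\hat u_{bj})_-\big\},\qquad
\mathcal V=\sum_b\mathcal V_b+\Big(1-\sum_b\hat w_b\Big)_- .
$$

Each quantity inside a negative part is $\hat f$ for the probability $f$ of an output event. Lemma B.2 gives $\mathbb E\mathcal V\le3\zeta/\gamma$.

**Step 4: Rounding.** If $\hat w_b\le0$, set $w_b$ and its row to zero. The row sum is nonpositive, so this costs at most $2\mathcal V_b$ in norm. Also $|\hat w_b|\le\mathcal V_b/\gamma$.

If $\hat w_b>0$, clip the row to $[0,\hat w_b]$. Then restore its sum by moving entries in one direction within that interval. This again costs at most $2\mathcal V_b$.

The weights now sum to at most $1+\mathcal V/\gamma$. If their sum exceeds one, divide the whole array by it, at a cost of at most $\mathcal V/\gamma$. The result satisfies (7) and is within $3\mathcal V/\gamma$ of $\hat u$. Sample $\mathcal S'$ from it.

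Each criterion differs from that of the flat rule by at most $9\zeta/\gamma^3=\varepsilon/4$. Adding the errors of Steps 0, 1, 2 and 4 completes the proof. ∎

### B.4 Proof of Theorem 4.4

From now on, put $r=(1+\varepsilon/4)^{-1}$. We will repeatedly use

$$
p^0(h^2)\le\frac{p(h^2)}{1-\eta}\qquad\text{when }\Big|\frac{dp}{dp^0}-1\Big|\le\eta.\tag{8}
$$

**The law $Q_\nu$.** Orthonormality gives $\mathbb E[U\mid X]=\nu(X)$ and $\mathbb E[UU^\top\mid X]\preceq(1+B\delta)I_k$. Also $|U|^4\le B^4$. Hence Assumption 4.1 holds. If $\nu=\mathsf m(\theta)$, then $k$ noise moments are known, because $1,\psi_1,\dots,\psi_k$ span the polynomials of degree at most $k$.

To realize the law causally, put $G=\sqrt{\hat V}\,W+\hat\tau-\hat\mu_1+\hat\mu_0$ and

$$
Y(1)=\hat\mu_1+eG,\qquad Y(0)=\hat\mu_0-(1-e)G .
$$

The standardized residual equals $W$ in both arms. Under $Q_\nu$, the full data can thus be simulated from $(X,W)$ without knowing $\nu$.

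**Part (a), Step 1: Small samples.** If $n<24/\varepsilon^3$, run the rule on pure noise. The total variation error is at most $\sqrt n\,\delta$, which is below $\varepsilon$ for small $\delta_0$. Assume henceforth that $n\ge24/\varepsilon^3$.

**Step 2: White noise as many weak observations.** Likelihood ratios in $\mathsf G_n$ have second moment at most $e^{n\delta^2}$ under the zero signal. By martingale convergence and mollification, at a uniform cost $\varepsilon/4$ we may assume that the rule's probabilities are continuous functions of finitely many independent statistics

$$
Y_C\sim\mathcal N\big(nP_X(C)\nu_C,\ nP_X(C)I_k\big).
$$

Here $C$ ranges over a finite partition into cells of positive mass, and $\nu_C=\mathbb E[\nu(X)\mid X\in C]$.

For small $s\in(0,1)$, assign to $C$ a total of $L_C=\lfloor nP_X(C)/s^2\rfloor$ independent observations

$$
Z_i\sim p_i=(1+s\nu_C\cdot\psi)R .
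$$

As $s\to0$, the sums $s\sum_i\psi(Z_i)$ over the cells converge jointly in law to $(Y_C)$, by Lyapunov's theorem. This holds along every convergent sequence of parameters in the compact set $\{|\nu_C|\le\delta\}$. Expectations of bounded continuous functions therefore converge uniformly. Fix $s$ so that applying the rule to these sums costs at most $\varepsilon/4$. This experiment has $\eta=sB\delta$.

**Step 3: Proxies from the data.** Take a Poisson number of reference units, with mean $(1+\varepsilon/2)n$. Allocate each unit in $C$ uniformly at random to one of the $L_C$ indices. The indices receive independent Poisson samples, of mean size

$$
\lambda_C=\frac{(1+\varepsilon/2)\,nP_X(C)}{L_C}\ge(1+\varepsilon/2)s^2 .
$$

Let $\hat\nu_i$ be the sum of the vectors $U$ allocated to $i$, divided by $\lambda_C$. Set $\hat p_i=(1+s\hat\nu_i\cdot\psi)R$.

If $p_i(h)=0$, then $\hat p_i(h)=s(\hat\nu_i-\nu_C)\cdot a$, where $a=R(h\psi)$ and $|a|^2\le R(h^2)$. This is a centered compound Poisson variable. Its second and fourth cumulants satisfy

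$$
\frac{s^2}{\lambda_C}\mathbb E[(U\cdot a)^2\mid X\in C]\le\frac{1+K\delta}{1+\varepsilon/2}|a|^2,\qquad
\frac{s^4}{\lambda_C^3}\mathbb E[(U\cdot a)^4\mid X\in C]\le\frac{K}{s^2}|a|^4 .
$$

By (8), for small $\delta_0$ it follows that $\hat p_i$ is an $(r,\Lambda)$-proxy with $\Lambda=7K/s^2$. The product

$$
\sqrt\Lambda\,\eta=\sqrt{7K}\,B\delta
$$

depends on neither $s$ nor the partition. Theorem 4.3 therefore applies with accuracy $\varepsilon/4$.

Finally, the Poisson sample size exceeds $N$ with probability at most $6/(\varepsilon^2n)\le\varepsilon/4$. Select nothing in that event. The four errors sum to at most $\varepsilon$.

**Part (b).** The observations $Z_i=(X_i,W_i)$ have density $1+\nu(x)\cdot\psi(w)$ relative to $p^0=P_X\otimes R$, so $\eta=B\delta$. From $\mathsf G_N$ we can generate $n$ independent copies $\mathbb Y_i$ of $\mathsf G_{N/n}$, since their average is sufficient. Define

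$$
\hat p_i(h)=p^0(h)+\mathbb Y_i(a_h),\qquad a_h(x)=\int h(x,w)\psi(w)R(dw).
$$

Then $\hat p_i(1)=1$, and $\hat p_i(h)$ is Gaussian with mean $Q_\nu(h)$ and variance $(n/N)\|a_h\|^2\le p^0(h^2)/(1+\varepsilon)$. By (8), it is an $(r,3)$-proxy for small $\delta_0$. Apply Theorem 4.3. ∎

### B.5 Proofs of Corollary 4.5 and Theorem 4.6

*Proof of Corollary 4.5.* Start with a valid rule in either experiment, and apply the appropriate part of Theorem 4.4. In part (b), use that $Q_{\mathsf m(\theta)}$ belongs to the model. The new rule has FDR at most $\alpha+\varepsilon$ and loses at most $\varepsilon/\pi_1$ in worst-case power. Keep its output with probability $\alpha/(\alpha+\varepsilon)$, and otherwise select nothing. This restores level $\alpha$ and costs at most $\varepsilon/\alpha$ in power. ∎

*Proof of Theorem 4.6.* Let $\delta\le1$ be admissible in Theorem 4.4 for $k=1$, accuracy $\varepsilon/2$ and moment constant $8(K+1)$. Total boundedness gives a finite partition such that every $\theta\in\Theta$ oscillates by at most $\delta/4$ on each cell.

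In either experiment of size $N$, split off an independent pilot of size $\lfloor\varepsilon n/2\rfloor$. Estimate the mean of $\theta$ on each cell of positive mass, and round it to the grid $(\delta/2)\mathbb Z$. The resulting function $\tilde\theta$ has countably many possible values. By Chebyshev's inequality, for $n\ge n_0$ we have $\|\tilde\theta-\theta\|_{L^\infty(P_X)}\le\delta$ with probability at least $1-\varepsilon/2$, uniformly over the model. Condition on this event and on $\tilde\theta$.

For (a), the residuals $W-\tilde\theta(X)$ satisfy Assumption 4.1 with signal $\theta-\tilde\theta$. Apply Theorem 4.4(a) to the white-noise rule translated by $\tilde\theta$.

For (b), consider the law with $W\in\{\tilde\theta(X)\pm1\}$, conditional mean $\theta(X)$ and $T\perp W\mid X$. With $\nu=\theta-\tilde\theta$, its noise has variance $1-\nu^2$ and fourth moment $(1-\nu^2)(1+3\nu^2)\le2$. It therefore belongs to $\mathcal Q(\theta)$. Apply Theorem 4.4(b) after translation.

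Averaging over the pilot proves both parts. The preceding proof of (2) is unaffected by the mixture in (b). ∎

### B.6 Proofs of Theorem 4.7 and Proposition 4.8

*Proof of Theorem 4.7.* If $n$ is below a constant depending on $\varepsilon$, give the rule the true covariates and independent standard normal residuals. This costs at most $\sqrt n\,\delta$. We may thus assume that $n$ is large. Write $\mathcal N$ for the standard normal law.

**Step 1: Linearize the Gaussian family.** Project each $\psi_j$ orthogonally in $L^2(\mathcal N)$ onto the centered functions supported on $\{|w|\le\log(1/\delta)\}$. The resulting vector $\tilde\psi$ is centered, has Gram matrix at most $I_k$, and is bounded by $C\log^k(1/\delta)$, where $C$ depends only on $k$. Gaussian tail bounds give $\|\psi-\tilde\psi\|_2\le\delta^k$ for small $\delta$.

The density of $\mathcal N(t,1)$ relative to $\mathcal N$ is $\sum_{j\ge0}t^j\psi_j/\sqrt{j!}$, where the sum runs over all normalized Hermite polynomials. If $|\mathsf m(t)|\le\delta$, this density is within $2\delta^{k+1}$ in $L^2(\mathcal N)$ of $1+\mathsf m(t)\cdot\tilde\psi$, which is at least $1/2$. The squared Hellinger distance is thus at most $8\delta^{2k+2}$. Replacing the Gaussian law in all $n$ observations costs at most $\sqrt{8n\delta^{2k+2}}\le\varepsilon/3$ in total variation.

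**Step 2: Add erasures.** Start with $N$ pairs from the linearized model, and retain each independently with probability $\rho_0=(1+\varepsilon/2)^{-1}$. Apply $\mathcal S$ to the first $n$ retained pairs, selecting nothing if there are too few. For large $n$, this costs at most $\varepsilon/3$.

Given the covariates, the observations lie in $\mathbb R\cup\{*\}$, where $*$ denotes erasure. Let $p^0$ put mass $1-\rho_0$ on $*$ and equal $\rho_0\mathcal N$ on $\mathbb R$, and set $\tilde\psi(*)=0$. The laws are

$$
p_i=(1+\nu_i\cdot\tilde\psi)p^0,\qquad \nu_i=\mathsf m(\theta(X_i)).
$$

Take as parameters all sequences with $|\nu_i|\le\delta$. Then $\eta=C\delta\log^k(1/\delta)$.

**Step 3: Substitute.** From the actual data, form $\hat p_i=(1+U_i\cdot\tilde\psi)p^0$. If $p_i(h)=0$, then $\hat p_i(h)=(U_i-\nu_i)\cdot a$, where $a=p^0(h\tilde\psi)$ and $|a|^2\le\rho_0\,p^0(h^2)$. By Assumption 4.1 and (8), these are conditionally independent $(r,64K)$-proxies for small $\delta$.

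Apply Theorem 4.3 with accuracy $\varepsilon/3$, treating the covariates as the side variable in Step 0 of its proof. Then average over the covariates. The construction never uses $P_X$. ∎

*Proof of Proposition 4.8.* Let $J\sim\mathrm{Bin}(k+1,1/2)$. Let $F_0$ and $F_1$ be the laws of $J/(2k+2)$ given that $J$ is even and odd, respectively. By the finite-difference identity, their first $k$ moments agree and their next moments differ.

Let $P_X$ be uniform on $[0,1]$. Under prior $l\in\{0,1\}$, give $\theta/\delta$ independent $F_l$ values on $M$ equal intervals. Then $|\mathsf m(\theta)|\le2|\theta|\le\delta$. For a fixed sample size, the probability that two units share an interval vanishes as $M\to\infty$. The prior-averaged sample therefore converges in total variation to one with a fresh value of $\theta$ for each unit.

With Gaussian noise, the means of $\psi_{k+1}(W)$ in the two limits differ by a positive constant times $\delta^{k+1}$, and its variances are bounded. If $C_k$ is large, thresholding its sample mean gives a test whose averaged rejection probabilities differ by at least $0.8-o(1)$.

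Under $Q_{\mathsf m(\theta)}$, the two limits coincide, because $\mathsf m$ has degree at most $k$. The averaged rejection probabilities of any test on $N$ units then differ by $o(1)$. A $1/4$-matching test would have a difference of at least $0.3-o(1)$, a contradiction. ∎

### B.7 Proof of Theorem 4.9

Put $\nu=q-1$. To pass from white noise to sampling, repeat the proof of Theorem 4.4(a) with $k=1$ and $P_0$ in place of $P_X$. The number $N_i$ of units allocated to index $i$ is now Poisson with mean $\lambda_C(1+\nu_C)$. Use $\hat\nu_i=N_i/\lambda_C-1$. It is unbiased, with second and fourth cumulants $(1+\nu_C)/\lambda_C$ and $(1+\nu_C)/\lambda_C^3$. All the bounds hold with $K=2$.

For the other direction, repeat part (b) with $\hat p_i(h)=P_0(h)+\mathbb Y_i(h-P_0(h))$. This is Gaussian, with mean $P_0(qh)$ and variance at most $P_0(h^2)/(1+\varepsilon)$. ∎

### B.8 Proof of Proposition 5.1

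When $\theta\ne0$, the FDR is the probability of selecting anything. It is therefore optimal to select everyone or no one. In $\mathsf G_n$, the Neyman–Pearson test between zero and the uniform mixture of signs is invariant under sign changes, so it solves the minimax problem.

Put $\lambda^2=nc^2/M$. Put $b_n=nc^4/(\kappa-1)$ if the second channel is present, and $b_n=0$ otherwise. Under $\theta=0$, the log-likelihood ratio is

$$
\sum_{l=1}^M\Big(\log\cosh(\lambda G_l)-\frac{\lambda^2}2\Big)+\sqrt{b_n}\,G_0-\frac{b_n}2,
$$

with independent standard normal $G_l$. We have $M\lambda^4/2\to a$ and $\log\cosh y=y^2/2-y^4/12+O(y^6)$. The log-likelihood ratio thus converges in law to $\mathcal N(-v/2,v)$, where $v=a$ with one channel and $v=a+b$ with two.

Le Cam's third lemma gives $\Gamma_n(\alpha)\to\Phi(\Phi^{-1}(\alpha)+\sqrt v)$. This limit varies continuously when $n$ is multiplied by a constant. Apply (2) with $\pi_1=1$, and let $\varepsilon\downarrow0$. ∎
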